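\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ad}{\mathsf{ad}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\triv}{\mathsf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The memory cost of extending the alpha-beta divergence to complex matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

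\begin{abstract}
A divergence is convenient for clustering and quantization when its centroid can be maintained from a few running averages. For the alpha-beta divergence between complex vectors, two averages suffice whatever the hyperparameters. This work determines how far that property carries over to $m\times n$ complex matrices. Among all smooth unitarily invariant divergences that reduce to the vector divergence on decoupled columns, we find the least number of real values from which the centroid can be updated. The matrix versions of the two averages suffice exactly when $0\le\alpha\beta\le2$. Outside this region, where the Itakura-Saito and $\chi^2$ divergences lie, the minimum is $4n^2-1$ for square matrices and $2mn+n^2(n^2+1)/2$ for $m>n\ge11$. One additional row thus raises the cost from linear to quadratic in the number of entries. The lower bounds hold for every continuous summary of the data and are attained by explicit divergences.
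\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{entroids} are the step at which a divergence enters most clustering and quantization algorithms. For a Bregman divergence, the right-sided centroid is the arithmetic mean \cite{Banerjee}, \cite{NielsenNock}, so a cluster of any size can be stored, updated and merged through a single average.

The alpha-beta (AB) divergences were introduced for non-negative data in \cite{AB}, and a log-determinant version for positive definite matrices followed in \cite{ABlogdet}. Cruces \cite{Cruces} extended them to complex vectors by adding an angular term to the divergence between the norms. He obtained a centroid formula that involves, for every $(\alpha,\beta)$, only one vector average and one scalar average. His paper ends by announcing an extension to general complex matrices.

Unitarily invariant divergences are well developed for positive definite matrices \cite{Kulis}, and Wang \cite{Wang} has recently studied them on rectangular matrices, for nearness problems. Those works analyze given divergences. Here we ask what \emph{any} unitarily invariant extension of \cite{Cruces} can achieve, and we know of no earlier lower bound for this question. We will see that the two-average property survives precisely for $0\le\alpha\beta\le2$. For the other hyperparameters, non-negativity of the divergence forces about $n^4/2$ further statistics as soon as the matrices are not square.

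Counting real-valued messages goes back to Abelson \cite{Abelson}, and our use of first-order conditions follows the theory of elicitation \cite{Osband}, \cite{FrongilloKash}. Unlike the reports counted in \cite{FrongilloKash}, our summaries must allow the centroid to be updated. The positivity argument of Section~\ref{sec:polar} adapts the one behind the inequalities of Araki and Yamagami \cite{AY}, Kittaneh \cite{Kittaneh} and Baumgartner \cite{Baumgartner}. The main contribution is the set of matching lower bounds.

\section{Notation}
Vectors are written in bold lowercase and matrices in capitals. Throughout, $m\ge n\ge2$, and $\cM$ is the open connected set of matrices of rank $n$ in $\C^{m\times n}$. Full rank is required because the hyperparameters may be negative. For $P\in\cM$ we put
\begin{equation}
|P|=(P^HP)^{1/2},\quad \hat P=P|P|^{-1},\quad P^{(\alpha)}=\hat P|P|^\alpha .
\end{equation}
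For a vector, this gives $\bp^{(\alpha)}=\|\bp\|^{\alpha-1}\bp$. The Frobenius and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $[X,Y]=XY-YX$. The deformed logarithm is $\ell_\alpha(s)=(s^\alpha-1)/\alpha$, with $\ell_0=\log$.

Given singular value decompositions $P=\sum_i\sigma_i\bu_i\bv_i^H$ and $Q=\sum_j\tau_j\tilde\bu_j\tilde\bv_j^H$, we write
\begin{equation}
x_i=\sigma_i^\alpha,\quad y_j=\tau_j^\beta,\quad a_{ij}=\tilde\bu_j^H\bu_i,\quad b_{ij}=\tilde\bv_j^H\bv_i .
\end{equation}
The $n\times n$ matrix $(|b_{ij}|^2)$ is doubly stochastic, while the row and column sums of $(|a_{ij}|^2)$ are at most one.

\section{Limits of alpha-beta divergences for matrix arguments}
We begin by recalling the vector divergence and defining the memory of an extension. We then construct three extensions, and show that each of them is optimal in its own regime.

\subsection{The vector divergence and its two statistics}
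For $\sigma,\tau>0$ and all real $\alpha,\beta$, the AB divergence of \cite{AB} can be written as
\begin{equation}
D_{AB}(\sigma,\tau)=\int_\tau^\sigma\big(\ell_\alpha(\sigma)-\ell_\alpha(s)\big)s^{\beta-1}\,ds .
\end{equation}
It vanishes at $\tau=\sigma$ and increases strictly as $\tau$ moves away from $\sigma$. Its mixed derivative is $-\sigma^{\alpha-1}\tau^{\beta-1}$, so there are analytic functions $f_1,f_2$ with
\begin{multline}\label{split}
D_{AB}(\sigma,\tau)+\sigma^\alpha\tau^\beta\\
=f_1(\sigma)+f_2(\tau)+(\alpha\beta-1)\ell_\alpha(\sigma)\ell_\beta(\tau).
\end{multline}
The divergence of \cite{Cruces} between nonzero vectors of $\C^m$ is
\begin{multline}\label{vec}
d(\bp,\bq)=D_{AB}(\|\bp\|,\|\bq\|)\\
+\|\bp\|^\alpha\|\bq\|^\beta-\re\{\bq^{(\beta)H}\bp^{(\alpha)}\},
\end{multline}
where the second line is the angular term. By (\ref{split}), the minimizers of $\bq\mapsto\E[d(\bp,\bq)]$ depend only on $\E[\bp^{(\alpha)}]$ and $\E[\ell_\alpha(\|\bp\|)]$, that is, on $2m+1$ real numbers.

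\subsection{Matrix extensions and the memory of their centroids}
Let $\bp_j,\bq_j$ be the columns of $P,Q$. We call the pair $(P,Q)$ \emph{decoupled} if the $n$ subspaces $\mathrm{span}\{\bp_j,\bq_j\}$ are mutually orthogonal.

\begin{definition}\label{def:ext}
An \emph{extension} of $d$ is a continuously differentiable function $D:\cM\times\cM\to[0,\infty)$ such that
\begin{enumerate}
\item[(E1)] $D(P,Q_l)\to0$ implies $Q_l\to P$;
\item[(E2)] $D(UPV^H,UQV^H)=D(P,Q)$ for unitary $U,V$;
\item[(E3)] $D(P,Q)=\sum_jd(\bp_j,\bq_j)$ for decoupled pairs.
\end{enumerate}
\end{definition}

Condition (E3) combines the two versions of the divergence in \cite{Cruces}: the non-separable one acts on each column, and the separable one is obtained for diagonal matrices. Conditions (E2) and (E3) imply $D(P,P)=0$. They exclude two shortcuts that ignore the matrix structure: stacking the columns into one vector, and summing $d$ over the columns in a fixed basis. No homogeneity, duality or closed form is assumed.

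A \emph{sample} is a finitely supported probability measure $\nu$ on $\cM$. Its \emph{centroids} are the minimizers of $Q\mapsto\E_\nu[D(P,Q)]$ in $\cM$.

\begin{definition}
A \emph{summary} of size $k$ is a map $s$ from samples to $\mathbb R^k$, continuous in the weights when the atoms are fixed, with the following property. If $s(\nu)=s(\nu')$, then
\[
(1-\varepsilon)\delta_{P'}+\varepsilon\nu\quad\text{and}\quad(1-\varepsilon)\delta_{P'}+\varepsilon\nu'
\]
have the same centroids for all $P'\in\cM$ and $\varepsilon\in(0,1]$. The \emph{memory} $k(D)$ is the least size of a summary, possibly infinite.
\end{definition}

A summary therefore determines the centroid after one more weighted observation has arrived. Any $k$ real averages that determine the centroids form a summary. So does the state of any exact online algorithm, provided that it is continuous in the weights. The next result shows that averages are optimal.

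\begin{proposition}\label{prop:rank}
Let $\cF$ be the space of functions of $P$ spanned by the constants and by all differences $D(P,Q)-D(P,Q')$. Then $k(D)=\dim\cF-1$.
\end{proposition}
\begin{IEEEproof}
If $1,h_1,\dots,h_k$ span $\cF$, the averages $\E_\nu[h_i]$ determine $\E_\nu[D(P,\cdot)]$ up to a constant, so they form a summary.

Conversely, suppose that $s$ has size $k$ and $\dim\cF\ge k+2$. Choose $k+2$ atoms whose evaluation functionals on $\cF$ are linearly independent. Their open simplex of weights contains a $k$-sphere, so the Borsuk--Ulam theorem gives $\nu\ne\nu'$ on these atoms with $s(\nu)=s(\nu')$. Put $h(Q)=\E_\nu[D(P,Q)]-\E_{\nu'}[D(P,Q)]$.

Fix $P'$ and a small ball around it. By (E1), $D(P',\cdot)$ is bounded away from zero outside the ball, whereas $D(P',P')=0$. Since $D\ge0$, the sample $(1-\varepsilon)\delta_{P'}+\varepsilon\nu$ has a centroid inside the ball for small $\varepsilon$. This point is also a centroid when $\nu'$ replaces $\nu$. Subtracting the two stationarity conditions gives $\nabla h=0$ there. Shrinking the ball yields $\nabla h(P')=0$, so $h$ is constant on $\cM$. Then $\nu-\nu'$ annihilates $\cF$, contrary to the choice of the atoms.
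\end{IEEEproof}

\subsection{Decomposition of the polar candidate}\label{sec:polar}
The moduli of $P$ and $Q$ can be compared, as in \cite{Kulis}, through
\begin{equation}
T(P,Q)=\sum_{i,j}|b_{ij}|^2D_{AB}(\sigma_i,\tau_j)\ge0 .
\end{equation}
This vanishes only if $b_{ij}(\sigma_i-\tau_j)=0$ for all $i,j$, which means $|P|=|Q|$. The direct analogue of (\ref{vec}) is
\begin{equation}\label{D0}
D_0=T+\tr(|P|^\alpha|Q|^\beta)-\re\tr(Q^{(\beta)H}P^{(\alpha)}).
\end{equation}
By (\ref{split}), it can also be written as
\begin{align}
D_0={}&\tr f_1(|P|)+\tr f_2(|Q|)-\re\tr(Q^{(\beta)H}P^{(\alpha)})\nonumber\\
&+(\alpha\beta-1)\tr\big(\ell_\alpha(|P|)\,\ell_\beta(|Q|)\big).\label{D0lin}
\end{align}
Hence $D_0$ is smooth and satisfies (E2) and (E3). Its centroids depend only on $\E[P^{(\alpha)}]$ and $\E[\ell_\alpha(|P|)]$. These amount to $2mn+n^2$ real numbers, and the second average is not needed when $\alpha\beta=1$. However, the angular term of (\ref{D0}) can be negative.

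\begin{proposition}\label{prop:polar}
$D_0$ is an extension if and only if $0\le\alpha\beta\le2$. Otherwise it is unbounded below, already on the $2\times2$ pairs
\begin{equation}\label{bad}
Q_0=\diag(t,1),\qquad P_0=R_\phi Q_0R_\psi^H,
\end{equation}
where $t>0$, $t\ne1$, and $R_\theta$ is the rotation by the angle $\theta$.
\end{proposition}
\begin{IEEEproof}
With $\Delta=\frac12\sum x_iy_j|a_{ij}-b_{ij}|^2$, we have
\begin{equation}\label{decomp}
D_0=T+\Delta+\tfrac12\sum x_iy_j\big(|b_{ij}|^2-|a_{ij}|^2\big).
\end{equation}
We claim that, for $0\le\alpha\beta\le2$, some doubly stochastic $\omega$ satisfies
\begin{equation}\label{ds}
D_0\ge\sum\omega_{ij}D_{AB}(\sigma_i,\tau_j)+\Delta .
\end{equation}
If $\alpha\beta=0$, then all $x_i$ or all $y_j$ equal one. The last sum in (\ref{decomp}) is then non-negative, and we take $\omega_{ij}=|b_{ij}|^2$. If $0<\alpha\beta\le2$, the numbers $(1-\frac{\alpha\beta}2)|b_{ij}|^2+\frac{\alpha\beta}2|a_{ij}|^2$ form a doubly substochastic matrix. Choose a doubly stochastic $\omega$ that dominates it entrywise. Since $D_{AB}+\sigma^\alpha\tau^\beta/(\alpha\beta)$ is a function of $\sigma$ plus a function of $\tau$,
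\begin{align*}
T-\sum\omega_{ij}D_{AB}(\sigma_i,\tau_j)&=\tfrac1{\alpha\beta}\sum x_iy_j(\omega_{ij}-|b_{ij}|^2)\\
&\ge\tfrac12\sum x_iy_j(|a_{ij}|^2-|b_{ij}|^2).
\end{align*}
This proves (\ref{ds}). If $D_0=0$, then $a=b$, so $\hat Q^H\hat P=I$ and $\hat P=\hat Q$. By (\ref{decomp}) also $T=0$, and thus $P=Q$. If $D_0(P,Q_l)\to0$, then (\ref{ds}) forces each singular value of $Q_l$ to approach the set $\{\sigma_i\}$. The $Q_l$ then stay in a compact subset of $\cM$, and $P$ is their only limit point. This gives (E1).

For the pair (\ref{bad}), put $\mu_1=1+t^{\alpha+\beta}$ and $\mu_2=t^\alpha+t^\beta$. Then
\begin{multline*}
D_0=\frac{\mu_1-\mu_2}{\alpha\beta}\sin^2\psi+\mu_1\cos\psi\,(\cos\psi-\cos\phi)\\
+\mu_2\sin\psi\,(\sin\psi-\sin\phi).
\end{multline*}
Let $t^\alpha\to\infty$. If $\alpha\beta>2$, then $\mu_1\to\infty$ and $\mu_2/\mu_1\to0$. For $\phi=0$ and $c=\cos\psi$, we get $D_0/\mu_1\to(1-c)(\frac{1+c}{\alpha\beta}-c)$, which is negative for $c<1$ close to one. If $\alpha\beta<0$, then $\mu_2\to\infty$ and $\mu_1/\mu_2\to0$. For $\phi=\pi/2$ and $s=\sin\psi$, we get $D_0/\mu_2\to(1-\frac1{\alpha\beta})s^2-s$, which is negative for small $s>0$. Appending an identity block and zero rows gives examples of every size.
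\end{IEEEproof}

On the diagonal $\alpha=\beta$, the threshold $\alpha\beta=2$ corresponds to the sharp constant in $\||P|-|Q|\|^2\le2\|P-Q\|^2$ \cite{AY}.

\subsection{Corrections that restore non-negativity}
Write $X=|P|^\alpha$ and $Y=|Q|^\beta$, and define
\begin{align}
D_1&=D_0+\tfrac12\tr\big(|P^H|^\alpha|Q^H|^\beta-XY\big)\quad(m=n),\\
D_2&=D_0+\tfrac14\tr(X^{-1})\tr(Y^{-1})\,\|[X,Y]\|^2 .
\end{align}

\begin{proposition}\label{prop:upper}
For $\alpha\beta\notin[0,2]$, both functions are extensions, with $k(D_1)\le4n^2-1$ and $k(D_2)\le2mn+n^2(n^2+1)/2$.
\end{proposition}
\begin{IEEEproof}
Both corrections are smooth and invariant, and vanish on decoupled pairs. By (\ref{decomp}), $D_1=T+\Delta$, which is zero only for $P=Q$.

The eigenvalues $\lambda_j$ of $XY$ are real and at least $\mu=1/(\tr X^{-1}\tr Y^{-1})$. Let $\diag(\lambda_j)+N$ be a Schur form of $XY$, and let $N_j$ be the columns of the strictly triangular $N$. Then $\|[X,Y]\|^2=\|N-N^H\|^2=2\|N\|^2$, and
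\[
\|XY\|_1\le\sum_j\sqrt{\lambda_j^2+\|N_j\|^2}\le\tr(XY)+\frac{\|[X,Y]\|^2}{4\mu}.
\]
Since $\re\tr(Q^{(\beta)H}P^{(\alpha)})=\re\tr(\hat Q^H\hat PXY)\le\|XY\|_1$, we obtain $D_2\ge T$. When $T=0$, we have $D_2=\frac12\|(\hat P-\hat Q)|P|^{(\alpha+\beta)/2}\|^2$, so $D_2$ is zero only for $P=Q$. For both functions, (E1) now follows as in Proposition~\ref{prop:polar}.

For $D_1$ it suffices to average $P^{(\alpha)}$, $|P|^\alpha$ and $|P^H|^\alpha$, and the last two have the same trace. For $D_2$ it suffices to average $P^{(\alpha)}$, $X$, and the products of $\tr X^{-1}$ with the $n^2(n^2-1)/2$ quadratic monomials in the real coordinates of the traceless part of $X$.
\end{IEEEproof}

\subsection{The least possible memory}
The commutator in $D_2$ is expensive, and Definition~\ref{def:ext} leaves an infinite-dimensional family of other corrections to choose from. Our main result is that none of them is cheaper.

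\begin{theorem}\label{thm}
Let $k_\star$ be the least memory of an extension of $d$ to $m\times n$ matrices, where $m\ge n\ge2$.
\begin{enumerate}
\item[(a)] If $\alpha\beta=1$, then $k_\star=2mn$.
\item[(b)] If $0\le\alpha\beta\le2$ and $\alpha\beta\ne1$, then $k_\star=2mn+n^2$. For $m>n$, the only extension with this memory is $D_0$.
\item[(c)] If $\alpha\beta\notin[0,2]$, then $k_\star>2mn+n^2$, and
\begin{equation}\label{main}
k_\star=\begin{cases}4n^2-1,& m=n,\\[2pt] 2mn+\tfrac12n^2(n^2+1),& m>n\ge11.\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

The upper bounds come from Propositions~\ref{prop:polar} and~\ref{prop:upper}. The remaining assertions are proved in the Appendix.

\begin{table}
\caption{Least memory of a matrix extension}
\label{tab}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
Divergence & $\alpha\beta$ & $m=n$ & $m>n\ge11$\\
\midrule
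Euclidean & $1$ & $2n^2$ & $2mn$\\
Hellinger & $1/4$ & $3n^2$ & $2mn+n^2$\\
KL, dual KL, log-Euclid. & $0$ & $3n^2$ & $2mn+n^2$\\
IS, dual IS & $-1$ & $4n^2-1$ & $2mn+\frac12n^2(n^2+1)$\\
Pearson, Neyman $\chi^2$ & $-2$ & $4n^2-1$ & $2mn+\frac12n^2(n^2+1)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the classical cases. For vectors, the Kullback-Leibler (KL) and Itakura-Saito (IS) centroids are computed from the same two averages. For $65\times64$ matrices, KL needs $12\,416$ real numbers and IS needs $8\,398\,976$. With one row fewer, IS needs only $16\,383$.

The two lines of (\ref{main}) differ for the following reason. In a square decoupled pair, the left and right singular vectors are aligned in the same way. A divergence may then trade a comparison of $|P|$ with $|Q|$ for a comparison of $|P^H|$ with $|Q^H|$, as $D_1$ does. With a spare row, a column of $P$ can turn out of the range of $Q$ while the pair stays decoupled. Condition (E3) fixes the price of this movement and rules out the trade. What remains affordable must be built from quantities that vanish whenever $|P|$ and $|Q|$ commute.

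Changing the weight of the angular term does not help when $\alpha\beta<0$. Let $d_\eta$ be (\ref{vec}) with that term multiplied by $\eta>0$. Then $d_\eta(\bp^{(\sqrt\eta)},\bq^{(\sqrt\eta)})/\eta$ is the divergence (\ref{vec}) with hyperparameters $\sqrt\eta\,(\alpha,\beta)$. The map $P\mapsto P^{(\sqrt\eta)}$ is a diffeomorphism of $\cM$ that commutes with the unitary action and preserves decoupled pairs. Theorem~\ref{thm} therefore holds for $d_\eta$, with $\eta\alpha\beta$ in place of $\alpha\beta$.

The theorem concerns exact centroids of samples with arbitrarily many atoms, and makes no claim about approximate centroids. For $m>n$ and $2\le n\le10$, case (c) gives the strict inequality but leaves the exact minimum open.

\onecolumn
\appendix[Lower bounds on the memory of an arbitrary extension]

Let $D$ be an extension with $k=k(D)<\infty$, and put $K=D-D_0$. The kernel $K$ satisfies (E2) and vanishes on decoupled pairs. We bound $k=\dim\cF-1$ by splitting the complexification of $\cF$ into irreducible representations. Diagonal $m\times n$ matrices are padded with zero rows, and $J=\diag(1,\dots,1)\in\cM$.

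\subsection{Harmonic components}
The group $\mathcal G=U(m)\times U(n)$ acts by $(U,V)P=UPV^H$. The space $\cF$ is stable under $\mathcal G$ and under complex conjugation. For an irreducible representation $\pi$ of $\mathcal G$ with character $\chi_\pi$, the $\pi$-component of a function is
\[
h^\pi(P)=\dim\pi\int_{\mathcal G}\overline{\chi_\pi(g)}\,h(gP)\,dg .
\]
The dimension of $\{h^\pi:h\in\cF\}$ is an integer multiple of $\dim\pi$. We call this integer the multiplicity of $\pi$, and say that $\pi$ \emph{occurs} if it is positive. The representations $\pi$ and $\bar\pi$ have the same multiplicity. The trivial representation is denoted by $\triv$.

Components of kernels are taken in the first argument, and they still satisfy (E2). The function $D(\cdot,Q)-D^{\triv}(\cdot,Q)$ is the average of $D(\cdot,Q)-D(\cdot,g^{-1}Q)$ over $g$, so it belongs to $\cF$. Hence $D$ is the finite sum of its components, and only occurring representations contribute. Averaging a matrix coefficient over two stabilizers shows that
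\begin{equation}\label{coef}
g\mapsto K^\pi(gP,Q)\ \text{ is a linear combination of functions }\ \langle\pi(g)e,e'\rangle ,
\end{equation}
where $e$ is fixed by the stabilizer of $P$ and $e'$ by the stabilizer of $Q$. The same holds for $D^\pi$.

The \emph{charge} of an irreducible representation of $U(r)$ is the sum of the entries of its highest weight. Since $(e^{i\theta}I,e^{i\theta}I)$ acts trivially on $\cM$, an occurring $\pi$ has the form $\rho\otimes\overline{\rho'}$, where $\rho$ and $\rho'$ have a common charge $c$. The sum of the components of charge $c$ is
\[
K^{[c]}(P,Q)=\frac1{2\pi}\int_0^{2\pi}e^{-ic\theta}K(e^{i\theta}P,Q)\,d\theta ,
\]
so \emph{each $K^{[c]}$ vanishes on decoupled pairs}. A nontrivial $\pi$ of charge zero is \emph{left} if $\rho'$ is trivial, \emph{right} if $\rho$ is trivial, and \emph{two-sided} otherwise. We mark the first two kinds by subscripts $L$ and $R$. Let $N_0$ be the dimension of the charge-zero part of $\cF$, minus one. By (\ref{D0lin}), $D_0$ has components only in $\triv$, in the right adjoint representation $\ad_R$, and in $\pi_1=\C^m\otimes\overline{\C^n}$ and $\bar\pi_1$.

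The weights of the irreducible representation of $U(r)$ with highest weight $\lambda$ are the integer vectors majorized by $\lambda$ \cite{FH}. Counting permutations of weights gives the following facts.
\begin{enumerate}
\item[(R1)] A representation that is not a power of the determinant has dimension at least $r$. One of charge one other than $\C^r$ has dimension at least $2r$, since its weights include both $\lambda$ and $(1,0,\dots,0)$. Its dimension is also at least $r(r-1)(r-2)/2$, since for $r\ge3$ it has the weight $(1,1,0,\dots,0,-1)$.
\item[(R2)] The adjoint representation $\ad$ has dimension $r^2-1$. Any other nontrivial representation of charge zero has dimension at least $r^2+1$, since its weights include zero, all roots and all permutations of $\lambda$.
\item[(R3)] Let $r\ge6$, $W_+=\mathrm{Sym}^2\C^r$ and $W_-=\Lambda^2\C^r$. The representations of charge zero for which the positive entries of $\lambda$ sum to at most two are $\triv,\ad,\rS,\rA,\rB,\bar\rB$, where
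\[
\mathrm{End}\,W_+=\triv\oplus\ad\oplus\rS,\qquad \mathrm{End}\,W_-=\triv\oplus\ad\oplus\rA,\qquad \mathrm{Hom}(W_-,W_+)=\ad\oplus\rB ,
\]
\[
\dim\rS=\tfrac14r^2(r-1)(r+3),\qquad\dim\rA=\tfrac14r^2(r+1)(r-3),\qquad\dim\rB=\tfrac14(r^2-1)(r^2-4).
\]
Every other representation of charge zero has the weight $(1,1,1,0,\dots,0,-1,-1,-1)$, and so has dimension at least $\binom r3\binom{r-3}3$.
\item[(R4)] Let $r\ge4$ and $|c|\ge2$. If a representation of charge $c$ has a weight with at least two zero entries, its dimension is at least $\binom r2$. Indeed, we may assume that this weight also has at least two nonzero entries, because $(c,0,\dots,0)$ majorizes $(c-\sgn c,\sgn c,0,\dots,0)$.
\end{enumerate}

\begin{lemma}\label{lem:rigid}
If $\pi_1$ is the only occurring representation of charge one, then $K^{[1]}=K^{[-1]}=0$. If $\ad_R$ is the only occurring nontrivial representation of charge zero, then $K^{[0]}=0$.
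\end{lemma}
\begin{IEEEproof}
By (E2) it suffices to consider pairs $(U\Sigma V^H,\Sigma')$ with $\Sigma,\Sigma'$ positive diagonal. Both are fixed by $(\Theta\oplus U',\Theta)$ for all diagonal $\Theta\in U(n)$ and all $U'\in U(m-n)$. In $\pi_1$ and in $\triv\oplus\ad_R$, the vectors fixed by this subgroup are the diagonal matrices. So, under the respective hypotheses, (\ref{coef}) gives
\[
K^{[1]}=\sum_{i,j\le n}c_{ij}U_{ij}\overline{V_{ij}},\qquad K^{[0]}=\sum_{i,j\le n}c'_{ij}|V_{ij}|^2 .
\]
If $V$ is a permutation matrix and $U=\Theta V\oplus I$, the pair is decoupled. Varying $\Theta$ and $V$ gives $c_{ij}=0$. Also, $c'$ annihilates all permutation matrices, and hence all doubly stochastic matrices by Birkhoff's theorem. Finally, $K^{[-1]}=\overline{K^{[1]}}$.
\end{IEEEproof}

\begin{lemma}\label{lem:base}
The charges $\pm1$ contribute at least $2mn$ to $k$. If $\alpha\beta\ne1$, a nontrivial representation of charge zero occurs, and $N_0\ge n^2$. If moreover every such representation is the adjoint of a factor $U(n)$, then $\cF$ contains a nonconstant $\mathcal G$-invariant function.
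\end{lemma}
\begin{IEEEproof}
We have $D^{[1]}(J,J)=D_0^{[1]}(J,J)=-n/2$, so the first claim follows from (R1). Let $\alpha\beta\ne1$. The matrices $\Sigma=\diag(2,1,\dots,1)$ and $\Sigma'=\diag(1,2,1,\dots,1)$ lie in one orbit, and (\ref{D0lin}) gives
\begin{equation}\label{swap}
D^{[0]}(\Sigma,\Sigma)-D^{[0]}(\Sigma',\Sigma)=(\alpha\beta-1)\ell_\alpha(2)\ell_\beta(2)\ne0 .
\end{equation}
So a nontrivial representation of charge zero occurs. Unless it is the adjoint of a factor $U(n)$, its dimension exceeds $n^2$, by (R2). Suppose that only such adjoints occur. The function $D^{[0]}(\cdot,2J)-D^{[0]}(\cdot,J)\in\cF$ is fixed by all $(V\oplus I,V)$. These adjoints have no nonzero vector fixed by that subgroup, so the function is $\mathcal G$-invariant. By (\ref{D0lin}) it is not constant on the positive multiples of $J$. Hence $N_0\ge(n^2-1)+1$.
\end{IEEEproof}

Lemma~\ref{lem:base} gives the lower bounds in (a) and (b). Suppose that $m>n$, $\alpha\beta\ne1$ and $k=2mn+n^2$. The dimension counts above then leave room only for $\triv,\ad_R,\pi_1,\bar\pi_1$, and Lemma~\ref{lem:rigid} gives $D=D_0$. This proves the uniqueness in (b). Together with Proposition~\ref{prop:polar}, it also proves the strict inequality in (c) for $m>n$.

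\subsection{Square matrices}
Let $m=n$ and $\alpha\beta\notin[0,2]$, and suppose that $k\le4n^2-2$. We show that $D=D_0$, possibly after replacing $D(P,Q)$ by $D(P^H,Q^H)$. The latter is an extension with the same memory and with left and right exchanged. This will contradict Proposition~\ref{prop:polar}.

A representation of charge one other than $\pi_1$ would contribute, with its conjugate, at least $4n^2$, by (R1). Hence $K^{[\pm1]}=0$.

By Lemma~\ref{lem:base}, the charges $|c|\ge2$ contribute at most $n^2-2$. By (R1), one factor of an occurring representation of such a charge is $\det^j$. The other factor is $\det^j$ times a representation of charge zero, which is trivial by (R2). Thus $K^{[c]}(U\Sigma V^H,\Sigma')=(\det U/\det V)^jK^{[c]}(\Sigma,\Sigma')=0$ for all positive diagonal $\Sigma,\Sigma'$.

Finally, $N_0\le2n^2-2$, which excludes two-sided representations. Suppose that a nontrivial $\pi$ of charge zero other than an adjoint occurs, say on the right. By (R2) it is the only nontrivial one. With $\Sigma$ as in (\ref{swap}), the function $V\mapsto D^\pi(\Sigma V^H,\Sigma)$ is bi-invariant under $U(1)\times U(n-1)$, and it takes different values at the identity and at the transposition $(1\,2)$. The representations with a nonzero vector fixed by this subgroup have highest weights $(j,0,\dots,0,-j)$ \cite{Helgason}, and here $j\ge2$. Their dimensions increase with $j$, starting from $n^2(n-1)(n+3)/4$, and so exceed $2n^2-2$ unless $n=j=2$. In that case the function is a multiple of the second Legendre polynomial of $2|V_{11}|^2-1$. This polynomial is even, so the two values coincide, a contradiction.

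Therefore only adjoints occur. Lemma~\ref{lem:base} provides a nonconstant invariant function, so $N_0\le2n^2-2$ allows only one adjoint, say $\ad_R$. By Lemma~\ref{lem:rigid}, $K^{[0]}=0$. Hence $K=0$, which proves (c) for $m=n$.

\subsection{Functions of degree two}
A \emph{block group} in $U(r)$ is a product $\prod_aU(E_a)$, where the subspaces $E_a$ come from a partition of the coordinates. Let $R(\theta_1,\theta_2)$ rotate the coordinate plane $(1,3)$ by $\theta_1$ and the plane $(2,4)$ by $\theta_2$, and put $s_i=\sin^2\theta_i$.

\begin{lemma}\label{lem:two}
Let $\mathcal H,\mathcal H'$ be block groups. Call a function on $U(r)$ \emph{of type} $\pm$ if it is a linear combination of functions $\tr_{W_\pm}\big(\Psi\,U^{\otimes2}\Phi\,(U^H)^{\otimes2}\big)$, where $\Phi,\Psi\in\mathrm{End}\,W_\pm$ commute with $\mathcal H,\mathcal H'$, respectively.
\begin{enumerate}
\item[(i)] Such $\Phi$ and $\Psi$ are linear combinations of operators $Z\otimes Z$ and $Z'\otimes Z'$, where $Z,Z'$ are diagonal and constant on the respective blocks. The function given by one pair $Z,Z'$ is
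\begin{equation}\label{basic}
\tfrac12\big[(\tr M)^2\pm\tr M^2\big],\qquad M=Z'UZU^H .
\end{equation}
\item[(ii)] If $F$ is of type $\pm$, then $\sum_\gamma\sgn(\gamma)F(\gamma U)=0$, where $\gamma$ runs over the permutations of any three coordinates.
\item[(iii)] Suppose that, in both partitions, $\{1,2\}$ lies within a block and so does $\{3,4\}$. On the rotations $R(\theta_1,\theta_2)$, a function $F_\pm$ of type $\pm$ has the form
\begin{equation}\label{quad}
c_0+c_1(s_1+s_2)+c_\pm\big[(s_1+s_2)^2\pm(s_1^2+s_2^2)\big].
\end{equation}
For (\ref{basic}), $c_\pm=\frac12(z_1-z_3)^2(z_1'-z_3')^2$. If $F_++F_-$ vanishes on the permutations of $\{1,2,3,4\}$, then $c_-=-c_+$, and on the rotations
\begin{equation}\label{bump}
F_++F_-=-2c_+\big[s_1(1-s_1)+s_2(1-s_2)\big].
\end{equation}
In particular, this is zero if either type is absent.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Under $\mathcal H$, the space $W_\pm$ splits into the symmetric (or exterior) squares of the $E_a$ and the products $E_a\otimes E_b$, $a<b$. The nonzero summands are irreducible and pairwise inequivalent. The operator $Z\otimes Z$ acts on them by distinct quadratic monomials in the block values of $Z$. By Schur's lemma these operators span the commutant. Formula (\ref{basic}) is the trace of $M\otimes M$ on $W_\pm$.

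(ii) Each diagonal entry of $\sum_\gamma\sgn(\gamma)(\gamma^{-1}Z'\gamma)^{\otimes2}$ is a polynomial of degree two that is alternating in three variables. It is therefore zero.

(iii) The matrix $M$ consists of a constant part and two $2\times2$ blocks. These have constant determinants, and traces $z_1z_1'+z_3z_3'-(z_1-z_3)(z_1'-z_3')s_i$. This gives (\ref{quad}). The four points $s\in\{0,1\}^2$ are attained by signed permutations, and diagonal unitary factors do not change $F_\pm$. With $c_0,c_1$ now referring to the sum, vanishing at these points means $c_0=0$, $c_1+2c_+=0$ and $2c_1+6c_++2c_-=0$. This yields (\ref{bump}).
\end{IEEEproof}

\subsection{Rectangular matrices}
Let $m>n\ge11$, $\alpha\beta\notin[0,2]$ and $L=n^2(n^2+1)/2$. Suppose that $k<2mn+L$, so that $N_0<L$. Fix a pair (\ref{bad}) with $D_0(P_0,Q_0)<-1$. For $\xi\in(0,\infty)^{n-6}$ put
\[
\Sigma_\xi=\diag(t,t,1,1,1,1,\xi),\qquad P_\xi=R(\phi,\phi)\,\Sigma_\xi\,R(\psi,\psi)^H .
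\]
Let $\Theta$ multiply the coordinates $5$ and $6$ by independent uniformly distributed phases. Since $D_0$ is additive over diagonal blocks, $\E_\Theta[D_0(\Theta P_\xi,\Sigma_\xi)]=2D_0(P_0,Q_0)+2<0$. As $D\ge0$, it follows that
\begin{equation}\label{need}
\E_\Theta[K(\Theta P_\xi,\Sigma_\xi)]>0 .
\end{equation}

\smallskip\noindent\emph{Step 1: Only charge zero contributes to (\ref{need}).}
By (R1), a representation of charge one other than $\pi_1$ would contribute, with its conjugate, at least $mn(n-1)(n-2)=2mn+mn^2(n-3)\ge2mn+L$. Hence $K^{[\pm1]}=0$.

Let $\pi=\rho\otimes\overline{\rho'}$ have charge $|c|\ge2$ and contribute to (\ref{need}). The phases can be applied on either side of $P_\xi$, with the same result. So both $\rho$ and $\rho'$ have a weight that vanishes at the coordinates $5$ and $6$. By (R4), $\pi$ and $\bar\pi$ contribute at least $2\binom m2\binom n2\ge L-n^2$ to $k$. With Lemma~\ref{lem:base} this gives $k\ge2mn+L$, which is excluded.

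\smallskip\noindent\emph{Step 2: The possible representations of charge zero.}
A two-sided representation has dimension at least $(m^2-1)(n^2-1)\ge L$. Also $\binom n3\binom{n-3}3\ge L$: at $n=11$ the two sides are $9240$ and $7381$, and their ratio increases with $n$. So only the left and right versions of the representations named in (R3) can occur. On the left, $\rB\oplus\bar\rB$ has dimension $(m^2-1)(m^2-4)/2\ge L$, and $\rS\oplus\rA$ has dimension $m^2(m^2-3)/2\ge L$. Hence the left representations all lie in $\mathrm{End}\,W_+$ or all lie in $\mathrm{End}\,W_-$.

For fixed $\xi,\zeta$ we can now write
\[
K^{[0]}(U\Sigma_\xi V^H,\Sigma_\zeta)=F_L(U)+F_R(V),\qquad F_L(I)=F_R(I)=0 .
\]
By (\ref{coef}), $F_L$ is of a single type in the sense of Lemma~\ref{lem:two}, for the partition into $\{1,2\}$, $\{3,4\}$ and singletons.

\smallskip\noindent\emph{Step 3: The spare row makes $F_L$ useless.}
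Put $o=n+1$, and let $v$ be a permutation of $\{1,\dots,n\}$. Take $V=v$, and take $U=v$ or $U=(j\,o)v$ with $j\le n$. The resulting pairs are decoupled, so
\[
F_L\big((j\,o)v\big)=F_L(v)=-F_R(v).
\]
Apply Lemma~\ref{lem:two}(ii) at $U=v$ to the coordinates $\{i,j,o\}$. The terms for the identity, $(i\,o)$ and $(j\,o)$ sum to $-F_L(v)$. The terms for $(i\,j)$, $(i\,o)(i\,j)$ and $(j\,o)(i\,j)$ sum to $F_L((i\,j)v)$. Hence $F_L((i\,j)v)=F_L(v)$, and \emph{both $F_L$ and $F_R$ vanish on all permutations of $\{1,\dots,n\}$}. By Lemma~\ref{lem:two}(iii), $F_L(\Theta R(\phi,\phi))=0$. Therefore (\ref{need}) becomes
\begin{equation}\label{needR}
F_R(R(\psi,\psi))>0\qquad\text{whenever }\zeta=\xi .
\end{equation}

\smallskip\noindent\emph{Step 4: Both $\rS_R$ and $\rA_R$ occur.}
Take $\xi=\zeta=(1,\dots,1)$, so that $F_R$ is bi-invariant under $U(2)\times U(n-2)$. Under this group, $W_+$ and $W_-$ have exactly one constituent in common. So the fixed subspace of $\mathrm{Hom}(W_-,W_+)=\ad\oplus\rB$ is one-dimensional. Since $\ad$ has a nonzero fixed vector, $\rB$ and $\bar\rB$ have none, and they do not contribute to $F_R$. If $\rS_R$ or $\rA_R$ were absent, $F_R$ would be of a single type. It would then vanish on the rotations, contrary to (\ref{needR}).

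Since $\dim\rS_R+\dim\rA_R=L-2n^2$, \emph{at most $2n^2-1$ dimensions of $N_0$ remain}. In particular, $\rS_R$ has multiplicity one and $\rB_R$ does not occur. The last three steps find $2n^2$ further dimensions.

\smallskip\noindent\emph{Step 5: The correction has a positive coefficient of product form.}
For any $\xi,\zeta$, let $F_+$ be the $\rS_R$-component of $F_R$ and let $F_-=F_R-F_+$. By (\ref{bump}),
\[
F_R(R(\theta_1,\theta_2))=w(\xi,\zeta)\big[s_1(1-s_1)+s_2(1-s_2)\big],\qquad w=-2c_+ .
\]
The function $w(\xi,\zeta)=2K^{[0]}(\Sigma_\xi R(\frac\pi4,\frac\pi4)^H,\Sigma_\zeta)$ is real and continuous, and $w(\xi,\xi)>0$ by (\ref{needR}).

Because $\rS_R$ has multiplicity one, there is a single equivariant map $\Phi:\cM\to\rS\subset\mathrm{End}\,W_+$ such that $K^{\rS_R}(P,Q)=\tr(\Psi(Q)\Phi(P))$. By averaging, we take $\Psi(Q)$ fixed by the stabilizer of $Q$. Expand $\Phi(\Sigma_\xi)$ and $\Psi(\Sigma_\zeta)$ as in Lemma~\ref{lem:two}(i). The product formula for $c_+$ in Lemma~\ref{lem:two}(iii) gives $w(\xi,\zeta)=w_1(\xi)w_2(\zeta)$. Neither factor vanishes anywhere, since $w(\xi,\xi)>0$. By continuity and connectedness, $w>0$ everywhere.

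\smallskip\noindent\emph{Step 6: $\ad_R$ has multiplicity at least two.}
Let $\xi_+=(t,t,1,\dots,1)$ and $\xi_-=(t,\dots,t)$, and let $\cO_\pm$ be the orbit of $\Sigma_{\xi_\pm}$. For $P\in\cO_\pm$, the matrix $|P|$ has two eigenvalues. Exactly one of them has multiplicity four: it is $t$ on $\cO_+$ and $1$ on $\cO_-$. Let $\Pi$ be its spectral projector, and let $\Pi'$ be the corresponding projector for $Q$. Put $p_j=\tr(\Pi\Pi')^j$.

Take $\xi=\xi_\epsilon$ and $\zeta=\xi_{\epsilon'}$, with $\epsilon,\epsilon'=\pm$, and apply Lemma~\ref{lem:two}(i) with the two-block partitions. It shows that $F_R$ is a linear combination of $1,p_1,p_1^2,p_2$. On permutations, $F_R$ vanishes and $p_1=p_2$ takes all the values $0,\dots,4$. So $F_R$ is a multiple of $p_1-p_2$, and evaluation on the rotations gives
\begin{equation}\label{comm}
F_R=w_{\epsilon\epsilon'}\,C(\Pi,\Pi'),\qquad w_{\epsilon\epsilon'}=w(\xi_\epsilon,\xi_{\epsilon'}),\qquad C(X,Y)=\tfrac12\|[X,Y]\|^2 .
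\end{equation}

We need the adjoint component of $C$ on Hermitian matrices. Write $X^\circ$ for the traceless part of $X$, and $X^\sharp=((X^\circ)^2)^\circ$. The kernel $C$ is quadratic in $X^\circ$ and in $Y^\circ$. From $\mathrm{Sym}^2(\mathrm{End}\,\C^n)=\mathrm{End}\,W_+\oplus\mathrm{End}\,W_-$ we get $\mathrm{Sym}^2(\ad)=\triv\oplus\ad\oplus\rS\oplus\rA$, and the adjoint summand is spanned by the entries of $X^\sharp$. By Schur's lemma, the adjoint component of $C$ is $\kappa_n\tr(X^\sharp Y^\sharp)$. By polarization, the span of the functions $C(\cdot,Y)$ contains
\[
\sum_l\tr\big([X,E_{1l}][X,E_{l2}]\big)=2X_{21}\tr X-n(X^2)_{21}=-nX^\sharp_{21},
\]
where the $E_{ij}$ are the matrix units. Hence $\kappa_n\ne0$. Moreover, $\Pi^\sharp=(1-8/n)\Pi^\circ$ and $\ell_\alpha(|P|)^\circ=\epsilon\,\ell_\alpha(t)\Pi^\circ$. Combining (\ref{D0lin}) and (\ref{comm}), we obtain on $\cO_\epsilon\times\cO_{\epsilon'}$
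\[
D^{\ad_R}(P,Q)=(\lambda\epsilon\epsilon'+\kappa w_{\epsilon\epsilon'})\tr(\Pi^\circ\Pi'^\circ),
\]
with $\lambda=(\alpha\beta-1)\ell_\alpha(t)\ell_\beta(t)\ne0$ and $\kappa=\kappa_n(1-8/n)^2\ne0$.

By Step 5, the matrix $(w_{\epsilon\epsilon'})$ has rank one and positive entries. So the determinant of $(\lambda\epsilon\epsilon'+\kappa w_{\epsilon\epsilon'})$ is $\lambda\kappa\sum w_{\epsilon\epsilon'}\ne0$. Choose $Q_\pm\in\cO_\pm$ with the same $\Pi'$. One combination of the two functions $D^{\ad_R}(\cdot,Q_\pm)$ vanishes on $\cO_+$ but not on $\cO_-$, and another does the opposite. The functions vanishing on $\cO_+$ thus form a nonzero proper invariant subspace of the $\ad_R$-part of $\cF$. This proves the claim.

\smallskip\noindent\emph{Step 7: Two invariant functions.}
At most one dimension of $N_0$ now remains, so no left representation occurs. Hence $K^{[0]}(UP,Q)=K^{[0]}(P,Q)$ for unitary $U$. When $|P|$ or $|Q|$ is a scalar matrix, this identity and (E2) reduce the pair to a diagonal one, so $K^{[0]}(P,Q)=0$ and also $K^{\triv}(P,Q)=0$. By (\ref{D0lin}), $\cF$ contains the functions
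\[
D^{\triv}(P,Q)-D^{\triv}(P,J)=\mathrm{const}+\frac{\alpha\beta-1}n\,\tr\ell_\alpha(|P|)\,\tr\ell_\beta(|Q|)+K^{\triv}(P,Q).
\]
Taking $Q=2J$ shows that $\tr\ell_\alpha(|P|)$ belongs to $\cF$. Taking $Q=\Sigma_{\xi_+}$ then shows that $K^{\triv}(\cdot,\Sigma_{\xi_+})$ belongs to $\cF$. The first function is nonconstant on the positive multiples of $J$. The second vanishes there, and is positive on $\cO_+$, where it is the Haar average of (\ref{comm}). These two invariant functions are therefore linearly independent modulo constants. Altogether,
\[
N_0\ge\dim\rS_R+\dim\rA_R+2(n^2-1)+2=L ,
\]
which contradicts $N_0<L$. This completes the proof of Theorem~\ref{thm}.\hfill$\blacksquare$

\end{document}
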